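\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Polynomial-time and evaluation-optimal algorithms for global equilibrium points of Nash-Cournot models involving nonconvex cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Nash-Cournot models whose cost functions are not convex. For an affine price and concave costs, Muu and Quy proved that a branching algorithm converges to a global equilibrium point, without a rate. We give an algorithm that reaches a global $\epsilon$-equilibrium point of a model with $N$ firms in $O(\log(N/\epsilon))$ iterations, solving $O(N\log^2(N/\epsilon))$ single-firm problems in total. The costs may be arbitrary lower semicontinuous functions, the strategy sets may be disconnected, and the price may be any Lipschitz nonincreasing concave function. For piecewise polynomial data the running time is polynomial in the input length and $\log(1/\epsilon)$. We also treat concave costs that are accessible only through their values. A second algorithm then uses $W\sqrt{\beta/\epsilon}+O(N^4)$ evaluations, where $W$ is the total length of the strategy intervals and $-\beta$ is the slope of the price. The leading term is optimal up to an absolute constant.
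\end{abstract}

\section{Introduction}
In a Nash-Cournot model, each of $N$ firms chooses an output $x_i$ from a nonempty compact set $D_i\subset\mathbb R_+$. For $x\in D:=D_1\times\cdots\times D_N$, put $S(x):=\sum_jx_j$ and $s_i(x):=S(x)-x_i$. The profit of firm $i$ is
\begin{equation}\label{model}
f_i(x)=\pi_i(x_i,s_i(x)),\qquad \pi_i(y,s):=y\,p_i(y+s)-h_i(y),
\end{equation}
where $p_i$ is the price function and $h_i$ is the cost. Write $x[y_i]$ for the vector $x$ with its $i$th coordinate changed to $y_i$. The \emph{gap function} is
\[
g(x):=\sum_{i=1}^Ng_i(x),\qquad g_i(x):=\max_{y_i\in D_i}f_i(x[y_i])-f_i(x).
\]
A point $x\in D$ is a (global) \emph{equilibrium point} if $g(x)=0$, and an \emph{$\epsilon$-equilibrium point} if $g(x)\le\epsilon$. Throughout, $l_i:=\min D_i$, $u_i:=\max D_i$, $w_i:=u_i-l_i$ and $W:=\sum_iw_i>0$. The price is \emph{affine} if $p_i(Q)=\alpha-\beta Q$ for all $i$, with $\beta>0$.

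For convex costs, fast algorithms are known. Abolhassani et al.\ \cite{ABHMS} solve the model with a concave price and integer outputs of total at most $Q_{\max}$ by a nested binary search with $O(N\log^2Q_{\max})$ steps; see also Todd \cite{To}. Hajiaghayi and Mahdavi \cite[Theorem 1.2]{HM} recently obtained a running time polynomial in the input length and $\log(1/\epsilon)$ for concave polynomial prices and convex polynomial costs, even on a network of markets.

Economies of scale and set-up charges destroy convexity. Equilibrium points still exist under mild conditions on the price, by theorems of Novshek \cite{No}, Kukushkin \cite{Ku} and Amir \cite{Am}, but much less is known about computing them. The method of \cite{MHQ} for piecewise linear concave costs searches a family of boxes whose size is exponential in the number of these costs. The method of \cite{QM} finds stationary points, and those of \cite{BP} need convexity and monotonicity assumptions. The algorithms of \cite{KM,LOW} for large aggregative games leave an error that depends on the influence of a single player. For an affine price the model has an exact potential \cite{Sl,MS}. Best-response steps then give a bound polynomial in $1/\epsilon$, but maximizing the potential is NP-hard (Remark \ref{hard}).

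Our starting point is the Convergence Theorem of Muu and Quy \cite{MQ}, for an affine price and increasing concave costs on intervals. It assumes that the model has an equilibrium point and that its piecewise linear approximations have $\epsilon$-equilibrium points. It concludes that, if their Search-Check-Branch algorithm does not terminate, then $g(x^k)\searrow0$ and all cluster points are equilibria. No rate is given, and each iteration calls the method of \cite{MHQ}. We improve this theorem in three ways.
\begin{itemize}
\item For a much wider class of models, we give an algorithm whose error bound decreases geometrically. It terminates after $O(N\log^2(N/\epsilon))$ single-firm problems, when $W$ and a Lipschitz constant are normalized (Theorem \ref{conv}). This count has the same form as the one in \cite{ABHMS} for convex costs.
\item For piecewise polynomial data the algorithm runs in time polynomial in the input length and $\log(1/\epsilon)$ (Theorem \ref{poly}). Thus, in a single market, convexity of the costs can be dropped from \cite[Theorem 1.2]{HM}. To our knowledge no such bound was known even for the concave cost model of \cite{MQ}.
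\item When the concave costs of \cite{MQ} can only be evaluated, we determine the number of evaluations needed for small $\epsilon$, up to a factor independent of $N$ and of all other data (Theorems \ref{upper} and \ref{lower}).
\end{itemize}
The idea of lowering a trial value of the total output while the individual outputs rise comes from the existence proofs in \cite{No,Ku}. Carried out on a grid, that process may visit every grid value. Our contribution is a way to skip almost all of them, although the test being searched is not monotone.

Section 2 derives a stopping criterion. Section 3 contains the main algorithm and its analysis. Section 4 treats costs given by their values, and Section 5 proves the matching lower bound.

\section{A Bound on the Gap Function as a Stopping Criterion}
For $y,z\in D_i$ and $s\in I_i:=[\sum_{j\ne i}l_j,\sum_{j\ne i}u_j]$, let
$\Delta_i(y,z,s):=\pi_i(y,s)-\pi_i(z,s)$.
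The main algorithm does not use the form \eqref{model} of $\pi_i$. It needs only the following properties.
\begin{itemize}
\item[(A1)] $\pi_i(\cdot,s)$ is upper semicontinuous on $D_i$.
\item[(A2)] If $z<y$, $s'\le s$ and $\Delta_i(y,z,s)\ge0$, then $\Delta_i(y,z,s')\ge0$.
\item[(A3)] $|\Delta_i(y,z,s)-\Delta_i(y,z,s')|\le L_i|s-s'|$, where $L:=\sum_iL_i>0$.
\end{itemize}
Condition (A2) is a single crossing property. The sufficient conditions in the next lemma are those of Novshek \cite{No} and Amir \cite{Am}.

\begin{lemma}\label{ex}
Let each $h_i$ be lower semicontinuous, and let each $p_i$ be Lipschitz and nonincreasing on $[\sum_jl_j,\sum_ju_j]$. Then (A1) and (A3) hold. Condition (A2) holds in each of the following cases:

(i) $p_i$ is concave, or $p_i$ is $C^2$ with $p_i'(Q)+Qp_i''(Q)\le0$;

(ii) $p_i$ is positive and log-concave, and $h_i$ is nondecreasing.

\noindent For an affine price one can take $L=\beta W$.
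\end{lemma}
\begin{proof}
(A1) is clear. (A3) holds with $L_i=2u_i\operatorname{Lip}(p_i)$, and with $L_i=\beta w_i$ for an affine price. Fix $z<y$ and put $R(s):=yp_i(y+s)-zp_i(z+s)$.

(i) It suffices to show that $R$ is nonincreasing. If $p_i$ is concave, both terms of
\[
R(s)=(y-z)p_i(y+s)+z\,[p_i(y+s)-p_i(z+s)]
\]
are nonincreasing. In the $C^2$ case, $p_i'(Q)+vp_i''(Q)$ is nonpositive at $v=0$ and $v=Q$, hence for $0\le v\le Q$. Therefore $R'(s)=\int_z^y[p_i'(v+s)+vp_i''(v+s)]\,dv\le0$.

(ii) Write $R(s)=p_i(z+s)\,[\,y\,p_i(y+s)/p_i(z+s)-z\,]$. Both factors are nonincreasing. If $R(s)\ge h_i(y)-h_i(z)\ge0$, both are nonnegative at $s$, so $R(s')\ge R(s)$ for $s'\le s$.
\end{proof}

In particular, every model of \cite{MQ} with continuous costs satisfies (A1)--(A3). Until the end of Section 3 we assume these conditions. We translate the outputs so that $l_i=0$, and set $\pi_i(y,s):=\pi_i(y,W-w_i)$ for $s>W-w_i$. Then (A1)--(A3) hold for all $s,s'\ge0$.

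For $s,t\ge0$ define
\begin{align*}
Z_i(s)&:=\{y\in D_i:\ \Delta_i(y,z,s)\ge0\ \text{ for all } z\in D_i \text{ with } z\le y\},\\
E_i(t)&:=\{y\in D_i:\ y\in Z_i((t-y)^+)\},
\end{align*}
where $a^+:=\max\{a,0\}$. Thus $Z_i(s)$ consists of the outputs that firm $i$ does not wish to reduce when its rivals produce $s$. The set $E_i(t)$ has the same meaning when the total output is $t$. Both sets contain $0$, and $Z_i(s)$ contains every maximizer of $\pi_i(\cdot,s)$. By (A2),
\begin{equation}\label{nest}
Z_i(s)\subseteq Z_i(s')\quad(s'\le s),\qquad E_i(t)\subseteq E_i(t')\subseteq Z_i(0)\quad(t'\le t).
\end{equation}

Fix a mesh $\tau>0$, let $G:=\{0,\tau,2\tau,\dots\}$, and let $\lceil y\rceil_\tau$ be the least element of $G$ that is at least $y$. A \emph{single-firm problem} asks, for $t,s\in G$ and $c\in G\cup\{\infty\}$, for the number
\begin{equation}\label{sub}
m_i(t,s,c):=\max\{\lceil y\rceil_\tau:\ y\in E_i(t)\cap Z_i(s),\ y\le c\}.
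\end{equation}
The maximum is over a finite set containing $0$. This problem is one-dimensional and involves only the data of firm $i$. Section 3.2 shows how to solve it.

We call a pair $(x,t)\in G^N\times G$ \emph{saturated} if, for every $i$,
\begin{itemize}
\item[(S1)] $x_i=\lceil y_i\rceil_\tau$ for some $y_i\in E_i(t)$;
\item[(S2)] $m_i(t,s_i(x),\infty)\le x_i$, that is, no element of $E_i(t)\cap Z_i(s_i(x))$ exceeds $x_i$.
\end{itemize}
The \emph{slack} of the pair is $\sigma:=t-S(x)$. Since $x$ need not belong to $D$, we associate with a saturated pair a point $\xi(x)\in D$. Its $i$th coordinate maximizes $\pi_i(\cdot,s_i(x))$ over the compact set $D_i\cap[x_i-\tau,x_i]$, which contains $y_i$. The next lemma shows that the slack can serve as a stopping criterion.

\begin{lemma}\label{gap}
If $(x,t)$ is saturated with slack $\sigma$, then $g(\xi(x))\le L(2|\sigma|+N\tau)$. If the maximizations defining $\xi(x)$ are performed with error at most $\kappa$ in value, the bound increases by at most $N\kappa$.
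\end{lemma}
\begin{proof}
Fix $i$, and put $\xi:=\xi(x)$ and $s:=s_i(x)$, so that $t-x_i=s+\sigma$. Let $z$ maximize $\pi_i(\cdot,s+\sigma^+)$ on $D_i$. By (A3),
\begin{equation}\label{e1}
\Delta_i(v,z,s)\le L_i|\sigma|\qquad\text{for all } v\in D_i.
\end{equation}
If $z>x_i$, then $(t-z)^+\le s+\sigma^+$. Since $z\in Z_i(s+\sigma^+)$, \eqref{nest} would give $z\in E_i(t)\cap Z_i(s)$, contrary to (S2). Hence $z\le x_i$.

Let $y_i$ be as in (S1). If $z\ge y_i$, then $z\in[x_i-\tau,x_i]$ and $\Delta_i(z,\xi_i,s)\le\kappa$. If $z<y_i$, then $\Delta_i(z,y_i,\hat s)\le0$ for $\hat s:=(t-y_i)^+$. Moreover $|\hat s-s|\le|\sigma|+\tau$ and $\Delta_i(y_i,\xi_i,s)\le\kappa$. In both cases
\begin{equation}\label{e2}
\Delta_i(z,\xi_i,s)\le L_i(|\sigma|+\tau)+\kappa .
\end{equation}
Add \eqref{e1} and \eqref{e2}, and apply (A3) with $|s_i(\xi)-s|\le(N-1)\tau$. This gives $g_i(\xi)\le L_i(2|\sigma|+N\tau)+\kappa$. Summing over $i$ completes the proof.
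\end{proof}

\section{An Algorithm for Global Equilibria}
By Lemma \ref{gap} it is enough to find a saturated pair with small slack. We halve the slack at each iteration. To do so, we first allow each firm to grow by at most half of the slack. The resulting outputs can be computed at any value of $t$, separately for each firm. We then search for a value of $t$ at which either these small moves have used up half of the slack, or a larger move has just become available.

\subsection{A Search-Check-Fill Algorithm}
\noindent\textbf{The filling rule.} Given $(x,t)$, perform successively for $i=1,\dots,N$ the update
\[
x_i\leftarrow\max\{x_i,\ m_i(t,s_i(x),\infty)\},
\]
always using the current vector. Denote the result by $F(x,t)$.

\begin{lemma}\label{fill}
Suppose that $(x,t)$ satisfies (S1), and let $x':=F(x,t)$.

(i) We have $x'\ge x$, and $(x',t)$ is saturated.

(ii) If $(x,t+\tau)$ satisfies (S2) and $S(x)\le t+\tau$, then $S(x')\le t+\tau$.
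\end{lemma}
\begin{proof}
(i) No update decreases a coordinate, and every update preserves (S1). Condition (S2) holds for firm $i$ just after its own update. Later updates can only increase $s_i$, so (S2) continues to hold by \eqref{nest}.

(ii) Consider an update that raises coordinate $i$ from $x_i$ to $\lceil y\rceil_\tau$. Here $y>x_i$ and $y\in Z_i(s)$, where $s\ge s_i(x)$ is the current sum of the other coordinates. If $y+s\ge t+\tau$, then \eqref{nest} gives $y\in E_i(t+\tau)\cap Z_i(s_i(x))$, contrary to (S2) for $(x,t+\tau)$. So $y+s<t+\tau$. Since $s,t\in G$, the new total $\lceil y\rceil_\tau+s$ is at most $t+\tau$.
\end{proof}

Now let $(x,t)$ be saturated with slack $\sigma\ge2\tau$. For $r\in G$ with $r\le t$, define
\begin{equation}\label{trial}
d:=\tau\Big\lfloor\frac{\sigma}{2\tau}\Big\rfloor,\qquad \zeta_i(r):=m_i(r,0,x_i+d)\quad(i=1,\dots,N).
\end{equation}
Then $2d\le\sigma\le2d+\tau$. The pair $(\zeta(r),r)$ satisfies (S1) by construction, and $\zeta(r)\ge x$ by (S1) and \eqref{nest}. We call $r$ \emph{safe} if $(\zeta(r),r)$ is saturated and has slack greater than $d$. Checking this takes $2N$ single-firm problems.

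The following lemma is the key to the algorithm. It says that $\zeta(r)$ is the only candidate above $x$ for a saturated pair with large slack.

\begin{lemma}\label{key}
Let $r\le t$ and $x'\ge x$. If $(x',r)$ is saturated with slack greater than $d$, then $x'=\zeta(r)$, and hence $r$ is safe. In particular $t$ is safe. The value $S(x)+d$ is less than $t$ and is not safe.
\end{lemma}
\begin{proof}
Slacks are multiples of $\tau$, so $S(x')\le r-d-\tau$. Consequently
\[
S(x')-S(x)\le\sigma-d-\tau\le d .
\]
Since $x'\ge x$, it follows that $x'_i\le x_i+d$ for every $i$. The point given by (S1) for $x_i'$ is therefore admissible in the definition of $\zeta_i(r)$, and so $x'_i\le\zeta_i(r)$.

Conversely, let $y\in E_i(r)$ with $y\le x_i+d$. Then
\[
r-y\ge r-x'_i-d>s_i(x').
\]
Hence $y\in Z_i(r-y)\subseteq Z_i(s_i(x'))$, and (S2) for $(x',r)$ gives $y\le x_i'$. As $x_i'\in G$, we obtain $\zeta_i(r)\le x_i'$.

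Taking $(x',r)=(x,t)$ shows that $t$ is safe. For $r=S(x)+d$ we have $r<t$ because $d<\sigma$, and $r-S(\zeta(r))\le d$ because $\zeta(r)\ge x$.
\end{proof}

The safe values need not form an interval. We need only a safe value whose predecessor in $G$ is not safe, and bisection finds one.

\medskip
\noindent\textbf{Algorithm 1} (Search-Check-Fill).

\noindent\emph{Initial step.} Given $\epsilon>0$, set
\[
\tau:=\frac{\epsilon}{(N+2)L},\qquad t_0:=\sum_i\lceil w_i\rceil_\tau,\qquad x^0:=F(0,t_0).
\]
\textbf{Iteration $k$} $(k=0,1,\dots)$. We have a saturated pair $(x^k,t_k)$ with slack $\sigma_k$.

\noindent\textbf{Step 1} (Stopping). If $\sigma_k\le\tau$, return $\xi(x^k)$.

\noindent\textbf{Step 2} (Search and check). Define $d$ and $\zeta$ by \eqref{trial} for $(x^k,t_k)$. Set $a:=S(x^k)+d$ and $b:=t_k$. While $b-a>\tau$, let $r:=\lceil(a+b)/2\rceil_\tau$, and set $b:=r$ if $r$ is safe and $a:=r$ otherwise.

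\noindent\textbf{Step 3} (Filling). Set $t_{k+1}:=a$ and $x^{k+1}:=F(\zeta(b),a)$. Go to iteration $k+1$.

\begin{theorem}[Convergence Theorem]\label{conv}
Assume (A1)--(A3), and let
\[
B:=\Big\lceil\log_2\Big(N+\frac{(N+2)LW}{\epsilon}\Big)\Big\rceil .
\]

(i) Algorithm 1 terminates at an iteration $k\le B$ and returns a global $\epsilon$-equilibrium point.

(ii) It solves at most $N(B+1)^2$ single-firm problems, followed by the $N$ one-variable maximizations that define the returned point.

(iii) The iterates satisfy $x^0\le x^1\le\cdots$ and $g(\xi(x^k))\le2^{1-k}LW+3\epsilon$.

(iv) As $\epsilon\to0$, every cluster point of the returned points is an equilibrium point.
\end{theorem}
\begin{proof}
We show by induction that $(x^k,t_k)$ is saturated and that
\begin{equation}\label{inv}
-\tau\le\sigma_k\le2^{-k}t_0 .
\end{equation}
For $k=0$ this follows from Lemma \ref{fill}(i) and $0\le x_i^0\le\lceil w_i\rceil_\tau$.

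Suppose that it holds for $k$ and that the algorithm does not stop. Then $\sigma_k\ge2\tau$. By Lemma \ref{key}, Step 2 begins with $a<b$, $b$ safe and $a$ not safe. The loop preserves these properties and ends with $b=a+\tau$. Thus $(\zeta(b),a+\tau)$ is saturated with positive slack, and $(\zeta(b),a)$ satisfies (S1) by \eqref{nest}. Lemma \ref{fill} now shows that $(x^{k+1},a)$ is saturated, that $x^{k+1}\ge\zeta(b)\ge x^k$, and that $\sigma_{k+1}\ge-\tau$. Since $a$ is not safe, Lemma \ref{key} forces $\sigma_{k+1}\le d\le\sigma_k/2$. This completes the induction.

(i) Since $t_0\le W+N\tau\le2^B\tau$, the algorithm stops at some $k\le B$. At that time $|\sigma_k|\le\tau$, and Lemma \ref{gap} gives $g(\xi(x^k))\le L(N+2)\tau=\epsilon$.

(ii) At iteration $k$ the search interval has length at most $\sigma_k\le2^{B-k}\tau$, so at most $B-k$ values are checked. A check takes $2N$ single-firm problems and a filling takes $N$. The total is at most
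\[
N+\sum_{k=0}^{B-1}N\big(2(B-k)+1\big)=N(B+1)^2 .
\]

(iii) Monotonicity was shown above. By \eqref{inv}, $|\sigma_k|\le2^{-k}W+(N+1)\tau$. Lemma \ref{gap} then gives $g(\xi(x^k))\le 2^{1-k}LW+L(3N+2)\tau$, and $L(3N+2)\tau\le3\epsilon$.

(iv) By (A1) and (A3), the function $x\mapsto\Delta_i(v,x_i,s_i(x))$ is lower semicontinuous for each $v\in D_i$. So are its supremum $g_i$ and the sum $g$. Hence $g$ vanishes at every cluster point.
\end{proof}

\begin{remark}
No existence hypothesis is used. Since $D$ is compact, (iv) recovers the existence results of \cite{No,Ku,Am} under our assumptions. Also, the firms need not disclose their costs. All arguments and values in \eqref{sub} can be written with $O(B)$ bits in units of $\tau$, so $O(NB^3)$ bits of communication suffice once $\tau$ is agreed.
\end{remark}

\subsection{Polynomial Running Time}
We call the data of \eqref{model} \emph{piecewise polynomial} if they are given as follows.
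\begin{itemize}
\item Each $p_i$ is continuous and piecewise polynomial on $[\sum_jl_j,\sum_ju_j]$.
\item Each firm has a finite list of closed bounded intervals $J$, possibly single points, each with a polynomial $h_{i,J}$. The set $D_i$ is the union of these intervals, and $h_i(y):=\min\{h_{i,J}(y):y\in J\}$.
\end{itemize}
All coefficients, breakpoints and endpoints are rational and written in binary. Polynomials are given by full coefficient lists, and their degrees are not restricted. This format includes piecewise linear concave costs, the quadratic costs of \cite{BP}, set-up charges and minimum production levels.

We use the following classical result \cite{Co,Re}. Consider first-order sentences over $\mathbb R$ with a fixed number of variables, built by Boolean operations from polynomial inequalities with rational coefficients. Their truth can be decided with a number of bit operations polynomial in the length of the sentence and the degrees.

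\begin{theorem}\label{poly}
Suppose that the data are piecewise polynomial and satisfy (A2). This holds, whatever the costs, if every $p_i$ is nonincreasing and concave. Then for every integer $\nu\ge1$ a rational global $2^{-\nu}$-equilibrium point can be computed deterministically in time polynomial in the input length and $\nu$.
\end{theorem}
\begin{proof}
The costs are lower semicontinuous and the prices are Lipschitz, so (A1) and (A3) hold. Bounding derivatives term by term gives valid rational constants $L_i$ of polynomial bit length. Enlarge them so that $L$ is also a Lipschitz constant of every function $y\mapsto yp_i(y+s)-h_{i,J}(y)$ on $J$, for $s\in I_i$. Make the translation of Section 2 and run Algorithm 1 with $\epsilon=2^{-\nu-1}$. Then $B$ is polynomially bounded. All numbers in the iterations are integer multiples of $\tau$ with $O(B)$-bit multipliers.

For $a\in G$, the inequality $m_i(t,s,c)>a$ is equivalent to
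\[
\exists y\ \forall z:\quad y\in D_i,\quad a<y\le c,\quad
\big[(z\in D_i,\ z\le y)\Rightarrow\pi_i(y,\rho)\ge\pi_i(z,\rho)\big],
\]
where $\rho$ stands for $\min\{\max\{s,t-y\},W-w_i\}$. We split into cases according to the three possible expressions for $\rho$ and the pieces of the price function used on the two sides. The last inequality says that some interval containing $y$ yields a profit at least as large as that of every interval containing $z$. We obtain a sentence of polynomial length in two variables, which can be decided in polynomial time. Bisection on $a$ finds $m_i(t,s,c)$ with $O(B)$ such decisions. By Theorem \ref{conv}(ii), the final pair $(x,t)$ is found in polynomial time.

It remains to compute the returned point. For each listed interval $J$ that meets $[x_i-\tau,x_i]$, take the left endpoint of the intersection. Let $\xi_i$ be the best of these rational points for $\pi_i(\cdot,s_i(x))$. By the choice of $L$, the error in value is at most $\kappa=L\tau$. Lemma \ref{gap} gives $g(\xi)\le\epsilon+NL\tau\le2\epsilon=2^{-\nu}$.
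\end{proof}

\begin{remark}
The same bound holds for the test problems of \cite{MQ} with rational data, where the price is affine and $h_i(y)=a_iy+\ln(1+\gamma_iy)$ with $\gamma_i>0$. On the interval where $2^j\le1+\gamma_iy\le2^{j+1}$, write $1+\gamma_iy=3\cdot2^{j-1}(1+v)$ with $|v|\le1/3$. Truncate the series of $\ln(1+v)$ after $O(\nu+\log N)$ terms and round the constant $\ln(3\cdot2^{j-1})$. This gives, in polynomial time, piecewise polynomial costs within $2^{-\nu}/(4N)$ of the $h_i$. The gap function changes by at most $2^{-\nu-1}$, so it suffices to apply Theorem \ref{poly} with $\nu+1$. The approximating costs need not be concave.
\end{remark}

\section{An Algorithm for Costs Given by Their Values}
We now return to the model of \cite{MQ} in its original coordinates. The price is affine, $D_i=[l_i,u_i]$, and each $h_i$ is continuous and concave. We suppose that $h_i$ can only be evaluated at chosen points, and we count the evaluations.

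For $a<b$ in $D_i$, the function $y\mapsto\pi_i(y,s)+\beta(y-a)(y-b)$ is convex. Hence
\begin{equation}\label{interp}
\pi_i(y,s)\le\max\{\pi_i(a,s),\pi_i(b,s)\}+\beta(b-a)^2/4\qquad(a\le y\le b).
\end{equation}
The errors of the $N$ firms add up in $g$, so a uniform grid based on \eqref{interp} uses about $\frac12\sqrt N\,W\sqrt{\beta/\epsilon}$ points. We remove the factor $\sqrt N$ by refining a coarse grid only near almost optimal outputs. A firm with many such outputs is held at an intermediate one, and this will force every other firm to have few.

We use the potential \cite{Sl,MS}
\[
P(x):=\alpha S(x)-\frac\beta2S(x)^2-\sum_i\Big(\frac\beta2x_i^2+h_i(x_i)\Big),\qquad P^*:=\max_DP.
\]
It satisfies $P(x[y_i])-P(x)=f_i(x[y_i])-f_i(x)$. Put
\[
\delta:=\sqrt{\epsilon/\beta},\qquad \eta:=\beta\delta^2/4=\epsilon/4,\qquad q:=\lceil\sqrt{2N}\,\rceil .
\]
Let $C_i$ consist of $u_i$ and the points $l_i,l_i+\delta,l_i+2\delta,\dots$ of $D_i$, and let $C:=\prod_iC_i$. A \emph{cell} is the interval between two consecutive points of $C_i$.

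\begin{lemma}\label{start}
From the values of each $h_i$ on $C_i$ one can find $x\in C$ with $P(x)\ge P^*-2N\eta$, using a number of arithmetic operations polynomial in $N$ and $\beta W^2/\epsilon$.
\end{lemma}
\begin{proof}
Move the coordinates of a maximizer of $P$ to the grid one at a time. By \eqref{interp} this gives $\max_CP\ge P^*-N\eta$.

The function $P$ is the sum of $-\frac\beta2(\sum_i(x_i-l_i))^2$ and a separable function. Inside the square, round each $x_i-l_i$ down to a multiple of $\eta/(\beta W)$. The resulting function $\tilde P$ satisfies $P\le\tilde P\le P+N\eta$. The rounded partial sums take at most $\beta W^2/\eta+1$ values, so the usual knapsack dynamic program maximizes $\tilde P$ over $C$ within the stated time. Any maximizer has the required property.
\end{proof}

For $x\in D$ define
\[
\mu_i(x):=\max_{y\in C_i}\pi_i(y,s_i(x)),\qquad
K_i(x):=\{y\in C_i:\ \pi_i(y,s_i(x))\ge\mu_i(x)-\eta\}.
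\]
These require no further evaluations. By \eqref{interp},
\begin{equation}\label{mu}
\max_{y\in D_i}\pi_i(y,s_i(x))\le\mu_i(x)+\eta .
\end{equation}

\noindent\textbf{Algorithm 2} (Pin-and-Refine).

\noindent\emph{Initial step.} Evaluate each $h_i$ on $C_i$ and take $x$ from Lemma \ref{start}. No firm is pinned.

\noindent\textbf{Step 1} (Release). If a firm $\ell$ is pinned and $\mu_\ell(x)-f_\ell(x)\ge2\eta$, move $x_\ell$ to a point of $C_\ell$ attaining $\mu_\ell(x)$, and release $\ell$.

\noindent\textbf{Step 2} (Pinning). If no firm is pinned and $|K_\ell(x)|\ge2q+3$ for some $\ell$, choose one such $\ell$. Move $x_\ell$ to the $(q+2)$th smallest element of $K_\ell(x)$, and pin $\ell$.

\noindent\textbf{Step 3} (Refinement). For each unpinned firm $j$, divide every cell having an endpoint in $K_j(x)$ into $q$ equal parts, and evaluate $h_j$ at the division points. Let $\hat y_j$ maximize $\pi_j(\cdot,s_j(x))$ over these points and $C_j$.

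\noindent\textbf{Step 4} (Updating). If $f_j(x[\hat y_j])-f_j(x)>\eta/(2N)$ for some unpinned $j$, set $x_j:=\hat y_j$ for one such $j$ and go to Step 1. Otherwise return $x$.

\begin{theorem}\label{upper}
Algorithm 2 returns a global $\epsilon$-equilibrium point after at most
\[
W\sqrt{\beta/\epsilon}+O(N^4)
\]
cost evaluations, where the implied constant is absolute. The number of arithmetic operations is polynomial in $N$ and $\beta W^2/\epsilon$.
\end{theorem}
\begin{proof}
\emph{Accuracy.} Suppose that the algorithm returns $x$, and let $j$ be unpinned. By \eqref{interp}, a cell containing a maximizer of $\pi_j(\cdot,s_j(x))$ has an endpoint in $K_j(x)$. Applying \eqref{interp} to the parts of this cell shows that $\hat y_j$ is optimal within $\eta/q^2\le\eta/(2N)$. Hence $g_j(x)\le\eta/N$.

A pinned firm $\ell$ either was not released in the last Step 1 or has just been moved into $K_\ell(x)$. In both cases $\mu_\ell(x)-f_\ell(x)<2\eta$, so $g_\ell(x)<3\eta$ by \eqref{mu}. At most one firm is pinned, so $g(x)\le4\eta=\epsilon$.

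\emph{Number of rounds.} By \eqref{mu}, moving any coordinate $x_i$ into $K_i(x)$ lowers $P$ by at most $2\eta$. This applies to a pinning, whereas a release raises $P$ by at least $2\eta$. Pinnings and releases alternate. Therefore, after $k$ moves in Step 4,
\begin{equation}\label{pot}
P(x)\ge P^*-(2N+2)\eta+k\eta/(2N).
\end{equation}
It follows that $k\le4N(N+1)$.

\emph{Work per round.} We claim that $|K_j(x)|\le3q+2$ for every unpinned $j$ in Step 3. If no firm is pinned, this follows from Step 2.

Suppose that firm $\ell$ is pinned at the output $b$, and let $\bar x$ be the iterate just after it was last pinned. Call a point of $D$ \emph{high} if its potential is at least $P^*-6N\eta$. By \eqref{pot} and \eqref{mu}, every iterate $x$ is high, and so is $x[y_i]$ for every $i$ and $y_i\in K_i(x)$.

The set $K_\ell$ does not depend on the $\ell$th coordinate, so $K_\ell(\bar x)$ has at least $q+1$ elements on each side of $b$. At most one cell is shorter than $\delta$. Thus $K_\ell(\bar x)$ contains points $a\le b-q\delta$ and $c\ge b+q\delta$.

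Let $x'$ be any high point with $x'_\ell=b$, and put $e:=s_\ell(x')-s_\ell(\bar x)$. For $v_\ell\in\{a,c\}$, the potential identity gives
\[
\beta(b-v_\ell)e=\big[P(x'[v_\ell])-P(x')\big]+\big[P(\bar x)-P(\bar x[v_\ell])\big]\le12N\eta ,
\]
because $x'$ and $\bar x[v_\ell]$ are high. Taking $v_\ell=a$ if $e\ge0$ and $v_\ell=c$ otherwise, we get
\[
|e|\le\frac{12N\eta}{\beta q\delta}=\frac{3N\delta}{q}\le\frac32q\delta .
\]
Apply this to $x'=x[y_j]$ for each $y_j\in K_j(x)$, where $j\neq\ell$. It shows that $K_j(x)$ lies in an interval of length $3q\delta$. Such an interval contains at most $3q+2$ points of $C_j$, which proves the claim.

Each execution of Step 3 therefore uses at most $2Nq(3q+2)=O(N^2)$ evaluations, and there are $O(N^2)$ executions. The initial step uses at most $W/\delta+2N$ evaluations. The bound on arithmetic operations follows from these counts and Lemma \ref{start}.
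\end{proof}

\section{Computational Limits}
We show that the leading term in Theorem \ref{upper} cannot be improved by more than a constant factor. The proof adapts the hidden-bump argument of global optimization \cite{NY}.

\begin{theorem}\label{lower}
Fix $\beta,\epsilon>0$ and $D_i=[0,w_i]$, and let $\alpha$ be sufficiently large. Consider an algorithm that finds an $\epsilon$-equilibrium point for all continuous increasing concave costs, which it accesses by evaluations. If it is deterministic, then on some model it makes at least
\[
M:=\sum_i\Big\lfloor\frac{w_i}{4}\sqrt{\beta/\epsilon}\Big\rfloor\ \ge\ \frac W4\sqrt{\beta/\epsilon}-N
\]
evaluations. If it is randomized and succeeds with probability at least $2/3$ on every model, then on some model it makes at least $M/3$ evaluations in expectation.
\end{theorem}
\begin{proof}
Let $\delta=\sqrt{\epsilon/\beta}$, and choose $0<\theta\le\delta/2$ with $\beta WN\theta<\epsilon/2$. For $c\in\{2\delta,6\delta,10\delta,\dots\}$ put
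\[
v(y):=\max\{-\epsilon y/\theta,\ -3\epsilon/2\},\qquad
v_c(y):=\max\{v(y),\ 3\epsilon/2-\beta(y-c)^2\}.
\]
In the \emph{base model} every firm has cost $\alpha y-\beta y^2-v(y)$, and so has profit $v(y)-\beta ys$. For each of the $M$ pairs $(i,c)$ with $c+2\delta\le w_i$, the \emph{model $(i,c)$} is obtained by replacing $v$ with $v_c$ for firm $i$.

The functions $\beta y^2+v(y)$ and $\beta y^2+v_c(y)$ are maxima of convex functions. Hence all these costs are concave, and they are increasing for large $\alpha$. The model $(i,c)$ differs from the base model only in the values of $h_i$ on $(c-2\delta,c+2\delta)$. For fixed $i$ these intervals are disjoint.

In the base model each firm can secure profit $0$ by producing nothing. An $\epsilon$-equilibrium point must therefore satisfy $v(x_i)\ge-\epsilon$ for all $i$, so it lies in $[0,\theta]^N$.

The model $(i,c)$ has no $\epsilon$-equilibrium point in $[0,\theta]^N$. Indeed, at any feasible $x$ in this cube we have $c-x_i\ge3\delta/2$, so $f_i(x)\le v_c(x_i)\le0$. The output $c$, however, earns at least $3\epsilon/2-\beta WN\theta>\epsilon$.

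With the same random choices, the runs on the two models coincide until $h_i$ is evaluated in $(c-2\delta,c+2\delta)$. On the base model, a deterministic algorithm must therefore make such an evaluation, and a randomized one must do so with probability at least $2/3-1/3=1/3$. Summing over the $M$ pairs proves the theorem.
\end{proof}

By Theorems \ref{upper} and \ref{lower}, the worst-case number of evaluations is $\Theta(W\sqrt{\beta/\epsilon})$, with absolute constants, whenever $W\sqrt{\beta/\epsilon}\ge8N^4$. In particular, the polylogarithmic dependence on $1/\epsilon$ in Section 3 cannot be achieved from cost values alone.

\begin{remark}\label{hard}
Theorem \ref{poly} cannot be obtained by maximizing the potential, unless P${}={}$NP. This is a form of the standard reduction from Subset Sum to quadratic programming. Given positive integers $w_1,\dots,w_N,T$, take $\beta=4$, $D_i=[0,w_i]$ and $h_i(y)=(\alpha-4T+w_i)y-3y^2$, with $\alpha$ so large that the costs are increasing. Then
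\[
P(x)=2T^2-2(S(x)-T)^2-\sum_ix_i(w_i-x_i).
\]
If some of the $w_i$ sum to $T$, then $P^*=2T^2$. Conversely, suppose $P(x)>2T^2-1/8$. Then $|S(x)-T|<1/4$, and $\sum_i\min\{x_i,w_i-x_i\}\le2\sum_ix_i(w_i-x_i)<1/4$. Rounding each $x_i$ to the nearer endpoint gives a subset with sum $T$.
\end{remark}

\section{Conclusion}
In a single Cournot market with the single crossing property, nonconvex costs are no obstacle to computing a global equilibrium point to high accuracy. The asymptotic convergence of \cite{MQ} can be replaced by geometric convergence, with polynomial running time for piecewise polynomial data. For concave costs given only by their values, the optimal number of evaluations has order $W\sqrt{\beta/\epsilon}$ for small $\epsilon$. These are worst-case guarantees on the gap function, and we have not tested the algorithms numerically. Problem \eqref{sub} asks for more than a best response, and it remains open whether polynomially many best responses, in $N$ and $\log(1/\epsilon)$, would suffice. We also do not know the optimal form of the additive term in Theorem \ref{upper}.

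\end{document}
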